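\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb F}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}

\begin{document}

\title{A Short Proof of the Griesmer-Type Bound for\\
$q$-ary Linear Codes with List Size Less Than $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\centering\section*{Abstract}}
Call a code $(\tau,L)$-list-decodable when no word lies within Hamming distance $\tau$ of $L+1$ distinct codewords.
For integers $\tau\ge0$ and $1\le L\le q-1$, Liu and Qin proved that a $q$-ary linear $[n,k]$ code with this property satisfies
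\[
n\ge\sum_{i=0}^{k-1}\ceil{\frac{\tau+\lfloor\tau/L\rfloor+1}{q^i}}.
\]
Their proof passes through generalized Hamming weights and then quotes the classical Griesmer bound.
We give a two-paragraph proof that quotes no result.
It takes an arbitrary nonzero codeword and estimates its weight once from below and once from above.
The two estimates are stripped-down forms of counting arguments of Roth and of Deng, Huang, and Xiang.
We also show that the case $L=1$ already yields the whole classical Griesmer bound.

\medskip
\noindent{\large\bf Keywords:~}\medskip list decoding, Griesmer bound, linear codes

\noindent{\bf2010 Mathematics Subject Classification}: 94B05, 94B65.

\section{Introduction}
How long must a code of given dimension be in order to withstand $\tau$ errors?
The answer depends on what the decoder is asked to do.
In the list-decoding model of Elias \cite{Elias}, it may output up to $L$ candidates.
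The choice $L=1$ is unique decoding.

For unique decoding, a basic answer is the Griesmer bound
\begin{equation}\label{eq:griesmer}
n\ge\sum_{i=0}^{k-1}\ceil{\frac{d}{q^i}},
\end{equation}
which holds for all $q$-ary linear $[n,k,d]$ codes.
Griesmer proved it for $q=2$ \cite{Griesmer}, and Solomon and Stiffler proved it for all $q$ \cite{SS}.
For list decoding, Shangguan and Tamo found a Singleton-type bound \cite{ST}.
Liu and Qin recently obtained the analogue of \eqref{eq:griesmer} \cite{LQ}.
Their main theorem says that, for a $(\tau,L)$-list-decodable linear code with $1\le L\le q-1$, one may replace $d$ in \eqref{eq:griesmer} by
\[
\delta=\tau+\left\lfloor\frac{\tau}{L}\right\rfloor+1.
\]
They first establish an identity for floor functions and a lower bound on generalized Hamming weights.
From these they deduce $d\ge\delta$, and they finish by citing \eqref{eq:griesmer}.

The inequality $d\ge\delta$ for $L<q$ is older.
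It appears in Roth's proof of \cite[Theorem~3]{Roth}, and it was found independently by Goldberg, Shangguan, and Tamo \cite[Section~6]{GST}.
The idea is to build a received word by copying different codewords on different blocks of coordinates.

There are also several proofs of \eqref{eq:griesmer}.
The textbook proof uses the residual code of a minimum-weight word.
Helleseth, Kl{\o}ve, Levenshtein, and Ytrehus averaged support sizes over subcodes \cite{HKLY}.
The simplest proof known to us is the one given by Deng, Huang, and Xiang \cite[Section~3.2]{DHX}.
They view the code as a multiset in projective space, find a point of multiplicity at least $\lceil d/q^{k-1}\rceil$, and shorten at that point.
Related arguments were used by Ghentiyala and Stephens-Davidowitz \cite{GSD}, by Kurz, Landjev, and Rousseva \cite{KLR}, and by Deng \cite{Deng}.

This paper does two things.

\begin{enumerate}
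\item We prove the theorem of Liu and Qin for all integers $\tau\ge0$ and $1\le L\le q-1$, using only the definitions.
Write $g_k=\sum_{i=0}^{k-1}\lceil\delta/q^i\rceil$.
The proof is an induction on $k$ whose step is the chain
\[
\tau+\frac{\tau}{L}<\wt(c)\le q^{k-1}\bigl(|\supp(C)|-g_{k-1}\bigr),
\]
where $c$ is any nonzero word of the code $C$.
No minimum-weight word, generalized Hamming weight, residual code, projective multiset, or identity for floors and ceilings is needed.

\item We recover $d\ge\delta$ from the case $k=1$ of the theorem, and we recover \eqref{eq:griesmer} for every $d$ from the case $L=1$.
So a proof that cites \eqref{eq:griesmer} takes a substantial part of the theorem for granted.
\end{enumerate}

The extent of the simplification should be stated plainly.
The only written proof of the theorem that we know is the one in \cite{LQ}.
Ours is shorter, although it also does the work of \eqref{eq:griesmer}.
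A second proof can be assembled by placing the arguments of \cite{Roth} and \cite{DHX} one after the other.
Ours rests on the same two counting ideas, and we do not claim either of them as new.
The gain over that assembled proof is modest.
It consists in removing the supporting steps listed in Remark~\ref{rem:compare}.

Section~2 contains the proof.
Section~3 treats the two special cases, and Section~4 is a brief conclusion.

\section{A direct proof of the Griesmer-type bound}
Fix a prime power $q$.
For $x\in\F_q^n$, let $\supp(x)$ be the set of positions where $x$ is nonzero, and put $\wt(x)=|\supp(x)|$.
For a code $C$, let $\supp(C)$ be the union of the supports of its words.

\begin{definition}[List decodability~\cite{Elias}]
For integers $\tau\ge0$ and $L\ge1$, a code $C\subseteq\F_q^n$ is $(\tau,L)$-list-decodable if each $y\in\F_q^n$ satisfies $\wt(y-x)\le\tau$ for at most $L$ words $x\in C$.
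\end{definition}

This property clearly passes to subcodes.

\begin{theorem}[Liu and Qin~\cite{LQ}]\label{thm:main}
Let $\tau\ge0$ and $1\le L\le q-1$ be integers, and put $\delta=\tau+\lfloor\tau/L\rfloor+1$.
Every $(\tau,L)$-list-decodable linear code $C\subseteq\F_q^n$ of dimension $k$ satisfies
\[
n\ge|\supp(C)|\ge g_k:=\sum_{i=0}^{k-1}\ceil{\frac{\delta}{q^i}}.
\]
\end{theorem}

\begin{proof}
Use induction on $k$, the case $k=0$ being trivial.
For $k\ge1$, take any basis $c,b_1,\dots,b_{k-1}$ of $C$, and put $w=\wt(c)$.
Suppose that $w\le\tau+\tau/L$, that is, $(L+1)(w-\tau)\le w$.
Then $\supp(c)$ contains disjoint sets $B_0,\dots,B_L$, each of size $\max(w-\tau,0)$.
Since $L<q$, there are distinct scalars $\lambda_0,\dots,\lambda_L$.
Let $y$ equal $\lambda_tc$ on $B_t$ for each $t$, and $0$ elsewhere.
Each of the $L+1$ distinct codewords $\lambda_tc$ differs from $y$ only on $\supp(c)\setminus B_t$, a set of size at most $\tau$.
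This is impossible, so $w>\tau+\tau/L$, and hence $w\ge\delta$.

For $a\in\F_q^{k-1}$, the words $b_i-a_ic$ $(1\le i\le k-1)$ span a subcode $C_a$ of dimension $k-1$.
By induction, $\supp(C_a)$ misses at most $|\supp(C)|-g_{k-1}$ positions of $\supp(C)$.
Every position $j\in\supp(c)$ is missed for some $a$, namely for $a_i=(b_i)_j/c_j$.
There are $q^{k-1}$ choices of $a$, so
\[
\delta\le w\le q^{k-1}\bigl(|\supp(C)|-g_{k-1}\bigr).
\]
Dividing by $q^{k-1}$ and rounding up gives $|\supp(C)|\ge g_{k-1}+\lceil\delta/q^{k-1}\rceil=g_k$.
\end{proof}

\begin{remark}\label{rem:compare}
The first paragraph follows \cite{Roth}, with one change.
In \cite{Roth} and \cite{LQ}, the support is divided into nearly equal blocks.
This gives the radius $w-\lfloor w/(L+1)\rfloor$, which must then be solved for $w$.
Prescribing the block size $w-\tau$ leaves only a linear inequality.

The second paragraph is the count of \cite[Section~3.2]{DHX}, summed over subcodes in the spirit of \cite{HKLY}.
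In \cite{DHX}, one passes to a full-length code and its projective multiset.
One then proves a lemma on the largest multiplicity, selects a point attaining it, and determines the parameters of the shortened code.
Here the subcodes $C_a$ come with explicit bases, and the induction hypothesis is applied to all of them.
Nothing is chosen to be extremal, and no coordinate is rescaled or deleted.
\end{remark}

\section{Two special cases of the bound}
This section is not needed for the proof of Theorem~\ref{thm:main}.
It shows that both known ingredients can be read back from the inequality $n\ge g_k$.
The first comes from the case $k=1$.

\begin{corollary}[\cite{Roth,GST}]
Let $\tau\ge0$ and $1\le L\le q-1$ be integers.
Every nonzero word $c$ of a $(\tau,L)$-list-decodable $q$-ary linear code has weight at least $\tau+\lfloor\tau/L\rfloor+1$.
\end{corollary}

\begin{proof}
Restrict the multiples of $c$ to $\supp(c)$.
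The result is a linear $[\wt(c),1]$ code.
It is $(\tau,L)$-list-decodable, since any center can be extended by zeros.
Now apply Theorem~\ref{thm:main} with $k=1$.
\end{proof}

The second comes from the case $L=1$, even though $\delta=2\tau+1$ is then always odd.

\begin{corollary}[Griesmer bound~\cite{Griesmer,SS}]
Every $q$-ary linear $[n,k,d]$ code with $k\ge1$ satisfies \eqref{eq:griesmer}.
\end{corollary}

\begin{proof}
Write $G(e)=\sum_{i=0}^{k-1}\lceil e/q^i\rceil$.
If $e$ is odd, a code of distance at least $e$ is $((e-1)/2,1)$-list-decodable.
By Theorem~\ref{thm:main} with $L=1$, such a linear code of dimension $k$ has length at least $G(e)$.
This settles the case of odd $d$.

Suppose that $d$ and $q$ are even.
Deleting one coordinate leaves a code of dimension $k$ and distance at least $d-1$.
Hence $n-1\ge G(d-1)$.
Since $q\nmid d-1$, we have $\lceil(d-1)/q^i\rceil=\lceil d/q^i\rceil$ for all $i\ge1$.
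Thus $G(d-1)=G(d)-1$, and $n\ge G(d)$.

Suppose that $d$ is even and $q$ is odd.
Append to a generator matrix one nonzero column from each of the $\theta=1+q+\dots+q^{k-1}$ one-dimensional subspaces of $\F_q^k$.
A hyperplane misses exactly $q^{k-1}$ of these columns, so every nonzero weight grows by $q^{k-1}$.
The new distance $d+q^{k-1}$ is odd.
Therefore $n+\theta\ge G(d+q^{k-1})=G(d)+\theta$.
\end{proof}

\section{Conclusion}
For list size $1\le L\le q-1$, the Griesmer-type bound for linear codes follows from two estimates of the weight of one arbitrary nonzero codeword.
Its scalar multiples force the weight to be large.
The $q^{k-1}$ subcodes complementary to it bound the weight in terms of the length.
The cases $k=1$ and $L=1$ give back the distance inequality and the classical Griesmer bound, so any proof of the theorem also proves both of these.

\end{document}
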